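# Minimum variance at infinite mean: the continuous-time LQG cost under dynamic linear state feedback and full-rank noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the Linear Quadratic Gaussian (LQG) cost can be lowered by retuning the feedback gain. This paper examines what happens when it is minimized over all causal linear controllers. We work in continuous time, with full state information and a zero-mean initial state, and treat both the finite-time and the discounted infinite-time cost. If the noise intensity is positive definite and the mean-optimal gain is not zero, then no minimum-variance linear controller exists. Approaching the infimum forces the expected cost to infinity, and a single constant $\kappa>0$ describes how. The centered cost converges to a sum of centered $\chi^2$ variables whose $k$-th weight is asymptotic to $\kappa/k$. The limiting input has, like $1/f$ noise, an energy asymptotic to $\kappa\ln(1/\delta)$ at time resolution $\delta$. With an expected cost of at most $\beta$, the best variance exceeds the infimum by $\exp(-(1+o(1))\beta/\kappa)$. A scalar steady-state example is solved explicitly. Its limiting controller is the mean-optimal gain plus a half-order derivative.

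## 1. Introduction

When the state of a linear system is measured, the expected quadratic cost $\mathbb E[J]$ is minimized by a memoryless feedback gain. Bijl, van Wingerden, Schön and Verhaegen [1] derived closed-form expressions for the variance $\mathbb V[J]$ and used them to tune such a gain for minimum variance instead. In their example this raised the mean from 154.4 to 187.5, while making very large costs rarer. For the variance, however, there is no reason to stop at memoryless gains. Which controller results if the variance is minimized over *all* linear controllers, and what is its expected cost?

We answer this for continuous-time systems with full state information and a zero-mean initial state. If the noise intensity is positive definite and the mean-optimal gain is not zero, then the minimum is never attained. All minimizing sequences converge to one limit, in which the state has finite expected energy but the input does not. We determine the eigenvalue asymptotics of the limiting cost, the roughness of the limiting input, and the exact exponential rate at which mean can be exchanged for variance. The same constant governs all three.

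Minimizing the cost variance goes back to Sain [2]. Vladimirov and Petersen [3] expressed the steady-state variance through an $\mathcal H_4$ norm and gave necessary conditions for mean-variance optimality among controllers of fixed order. Teng, Wang and Gao [4] treat static gains in discrete time, with an algorithm that converges to stationary points of a penalized objective. Closest in method is the work of Hajar, Kargin, Malik and Hassibi [5], who optimize a distributionally robust criterion over causal operators in discrete time and obtain non-rational controllers. Fractional powers also occur in the classical scalar $H^p$ extremal problems [6]. To our knowledge, neither the non-attainment of the minimum cost variance nor the three asymptotic laws have been established before.

Section 2 states the problem and Section 3 solves it, relying on three appendices. Section 4 works out an example, and Section 5 concludes.

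## 2. Problem formulation

The system is
$$dx=(Ax+Bu)\,dt+G\,dw,\qquad x(0)=G_0\xi_0. \tag{1}$$
Here $w$ is a standard Brownian motion in $\mathbb R^r$ and $\xi_0$ is an independent standard Gaussian vector in $\mathbb R^{r_0}$. The matrices $G$ and $G_0$ have full column rank, and $r_0=0$ corresponds to $x(0)=0$. The noise intensity is $V=GG^\top$. For $Q\ge0$ and $R>0$, the cost is
$$J=\int_0^T e^{2\alpha t}\,(x^\top Qx+u^\top Ru)\,dt. \tag{2}$$
With $A_\alpha=A+\alpha I$, the corresponding Riccati equation is
$$-\dot X=A_\alpha^\top X+XA_\alpha+Q-XBR^{-1}B^\top X. \tag{3}$$
Every theorem below covers the following two cases.

- **Finite time:** $T<\infty$, $\alpha$ is arbitrary, and $X(T)=0$.
- **Infinite time:** $T=\infty$, $\alpha<0$, and $X$ is the constant stabilizing solution of (3), which we assume exists.

The mean-optimal gain is $F_{\rm opt}=R^{-1}B^\top X$.

A *linear controller* is an input
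$$u(t)=k_0(t)\xi_0+\int_0^t k(t,s)\,dw(s),$$
with deterministic measurable kernels, for which $\mathbb E\int_0^Te^{2\alpha t}(|x|^2+|u|^2)\,dt$ is finite. Both $\xi_0$ and the past of $w$ can be recovered from past states and inputs. The class therefore describes linear state feedback with arbitrary memory and time dependence.

The quantities of interest are
$$\mathcal V_\infty=\inf\mathbb V[J],\qquad \mathcal V(\beta)=\inf\{\mathbb V[J]:\mathbb E[J]\le\beta\},$$
with both infima taken over linear controllers. A *minimizing sequence* is a sequence of linear controllers along which $\mathbb V[J]\to\mathcal V_\infty$.

## 3. Minimizing the variance of the LQG cost function

We first minimize over a larger class, in which a minimizer exists, and then determine its structure. Table 1 lists the results.

*Table 1. Main results, with their requirements in addition to those of Section 2.*

| Result | Theorem | Requirements |
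|---|---|---|
| All minimizing sequences have the same limit | 1 | none |
| $k\lambda_k\to\kappa$, and $\mathcal V_\infty$ is attained if and only if $\kappa=0$ | 3 | none |
| $\kappa>0$ | 4 | $V>0$ and $F_{\rm opt}\not\equiv0$ |
| $\mathcal V(\beta)-\mathcal V_\infty=e^{-(1+o(1))\beta/\kappa}$ | 5 | $\kappa>0$ |
| The input energy at resolution $\delta$ is $(\kappa+o(1))\ln(1/\delta)$ | 6 | none |

### 3.1. Notation and terminology

**Rescaling.** In this section and the appendices we write $x$, $u$ and $B$ for $e^{\alpha t}x$, $e^{\alpha t}R^{1/2}u$ and $BR^{-1/2}$. The system matrix becomes $A_\alpha$, the noise matrix becomes $\sigma(t)=e^{\alpha t}G$, and $J=\int_0^T(x^\top Qx+|u|^2)\,dt$.

Let $\Psi(t,s)$ be the transition matrix of $\hat A=A_\alpha-BB^\top X$. There is a $\gamma>0$ with $\|\Psi(t,s)\|\le ce^{-\gamma(t-s)}$ for $s\le t$. Here and below, $c$ is a constant that may depend on the problem data.

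**Operators.** The noise space is $\mathcal H=\mathbb R^{r_0}\oplus L^2((0,T);\mathbb R^r)$, with elements $h=(h_0,h(\cdot))$. The space of square-integrable inputs is $\mathcal U$. On either space, $P_t$ is the projection that sets a signal to zero after time $t$ and leaves $h_0$ unchanged. An operator $L:\mathcal H\to\mathcal U$ is *causal* if $P_tL(I-P_t)=0$ for all $t$.

The Schatten class $\mathcal S_p$ consists of the operators whose singular values $s_k$ lie in $\ell^p$, and its norm is $\|\cdot\|_p$.

Given $h\in\mathcal H$ and $v\in\mathcal U$, define the deterministic signals
$$\dot x=\hat Ax+Bv+\sigma h,\qquad x(0)=G_0h_0,\qquad u=v-B^\top Xx, \tag{4}$$
$$p(t)=\int_t^T\Psi(s,t)^\top X(s)\sigma(s)h(s)\,ds,\qquad q=Xx+p,\qquad z=v+B^\top p. \tag{5}$$
Differentiating and using (3) gives
$$\dot q=-A_\alpha^\top q-Qx+XBz,\qquad u=z-B^\top q. \tag{6}$$

Put $Nh=B^\top p$, so that $N\in\mathcal S_2$. Appendix A shows that the cost of (4) with $v=Lh$ equals $\langle h,\Phi(L)h\rangle$, where
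$$\Phi(L)=\Phi^o+N^*L+L^*N+L^*L=\Phi^c+(L+N)^*(L+N). \tag{7}$$
Both $\Phi^o$ and $\Phi^c$ are positive semidefinite and of trace class, and
$$(\Phi^o+N^*L)h=\big(G_0^\top q(0),\ \sigma^\top q\big). \tag{8}$$
Linear controllers correspond exactly to causal operators $L\in\mathcal S_2$, and they satisfy
$$\mathbb E[J]=\operatorname{tr}\Phi(L),\qquad \mathbb V[J]=2\|\Phi(L)\|_2^2. \tag{9}$$
The expression for the variance remains finite for all $L\in\mathcal S_4$, whereas the expression for the mean is finite only for $L\in\mathcal S_2$.

**Rows.** A *row* is a bounded operator from a Hilbert space to a Euclidean space. Rows are written in bold, with inner product $\langle\mathbf a,\mathbf b\rangle=\operatorname{tr}(\mathbf a\mathbf b^*)$ and the associated norm. Applying a row to the noise gives a Gaussian vector with mean square $\|\mathbf a\|^2$.

An operator $S$ into $L^2$ lies in $\mathcal S_2$ exactly when $(Sh)(t)=\mathbf s(t)h$ with square-integrable rows $\mathbf s(t)$. In that case $\|S\|_2^2=\int\|\mathbf s\|^2$. An operator into $\mathcal H$ also has an *initial row*, which gives its component in $\mathbb R^{r_0}$.

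For $v=Lh$ with $L$ bounded, equations (4) and (5) define rows $\mathbf x(t)$, $\mathbf p(t)$ and $\mathbf q(t)$. By the Cauchy–Schwarz inequality, these are uniformly bounded and uniformly Hölder continuous with exponent $1/2$. Moreover, $\|\mathbf p(t)\|\le ce^{\alpha t}$.

We will repeatedly use the following *diagonal rule*. Let $\Pi_t$ be a monotone family of orthogonal projections. Suppose that, for every $t$, we have $\mathbf a(s)\Pi_t=0$ for almost all $s>t$. Then $\mathbf a(s)\Pi_s=0$ for almost all $s$. The same holds with $s<t$ in the hypothesis. To see this, let $t\to s$ through rational values and note that $\Pi_t$ is strongly continuous outside a countable set.

### 3.2. The limit of a minimizing sequence

**Theorem 1.** *The function $f(L')=\|\Phi(L')\|_2^2$ has a unique minimizer $L$ among the causal operators in $\mathcal S_4$. It satisfies $\mathcal V_\infty=2f(L)$, and every minimizing sequence converges to $L$ in $\mathcal S_4$. With $Z=L+N$ and $\Phi=\Phi(L)$, we have*
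$$(I-P_t)Z\Phi P_t=0\qquad(0\le t<T). \tag{10}$$
*Every causal $L'\in\mathcal S_4$ satisfies*
$$f(L')-f(L)=\|\Phi(L')-\Phi\|_2^2+2\|(L'-L)\Phi^{1/2}\|_2^2. \tag{11}$$

**Proof.** By (7), $f(L')$ is the fourth power of the $\mathcal S_4$ norm of the operator $h\mapsto((\Phi^c)^{1/2}h,(L'+N)h)$. These operators form a closed affine subspace of $\mathcal S_4$. Since $\mathcal S_4$ is uniformly convex [7], this subspace has a unique element of least norm, and all norm-minimizing sequences converge to it.

The operators $LK_\delta$ of Appendix C are causal, have finite rank and converge to $L$ in $\mathcal S_4$. Hence $\mathcal V_\infty=2f(L)$.

Stationarity gives $\operatorname{tr}(\Phi Z^*\Delta)=0$ for every causal $\Delta\in\mathcal S_4$. The rank-one operator $\Delta h=\langle a,h\rangle b$ is causal if $P_ta=a$ and $P_tb=0$. This choice gives (10). For $\Delta=L'-L$ we have
$$\Phi(L')-\Phi=Z^*\Delta+\Delta^*Z+\Delta^*\Delta.$$
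Expanding $\|\Phi(L')\|_2^2$ and using stationarity gives (11). ∎

From here on, $L$, $Z$, $\Phi$ and all signal rows refer to this minimizer. The next theorem says that the rows of $\Phi$, viewed as a Gaussian process, are a martingale plus a drift. It also says that the martingale has an absolutely continuous covariance.

**Theorem 2.** *Let $\Pi_t$ be the orthogonal projection onto $\{h:(I-P_t)Zh=0\}$, and put $\hat{\mathbf q}(t)=\mathbf q(t)\Pi_t$. Then $\Phi$ has initial row $G_0^\top\hat{\mathbf q}(0)$ and rows*
$$\mathbf g(t)=\sigma(t)^\top\hat{\mathbf q}(t)=\mathbf m(t)+\int_0^t\mathbf d(s)\,ds, \tag{12}$$
*where*
$$\mathbf d(t)=-\sigma(t)^\top\big(A^\top\mathbf q(t)+Q\mathbf x(t)\big)\Pi_t.$$
*There is an integrable matrix function $\rho\ge0$ such that, for $0\le s\le t<T$,*
$$\mathbf m(t)\Pi_s=\mathbf m(s),\qquad \big(\mathbf m(t)-\mathbf m(s)\big)\big(\mathbf m(t)-\mathbf m(s)\big)^*=\int_s^t\rho. \tag{13}$$

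**Proof.** *Step 1: the rows of $\Phi$.* The family $\Pi_t$ is increasing and right-continuous. Equation (10) says that $\Pi_t\Phi P_t=\Phi P_t$, or equivalently
$$P_t\Phi(I-\Pi_t)=0.$$
By the diagonal rule, the row of $\Phi$ at almost every time $s$ is unchanged by right multiplication with $\Pi_s$. Taking $t=0$ shows that the initial row is unchanged by $\Pi_0$.

Now split $\Phi=(\Phi^o+N^*L)+L^*Z$, where $L^*Z\in\mathcal S_2$. We have $Z\Pi_t=P_tZ\Pi_t$, and causality gives $(I-P_t)L^*P_t=0$. Therefore
$$(I-P_t)L^*Z\Pi_t=0.$$
By the diagonal rule, the row of $L^*Z$ at almost every $s$ is annihilated by $\Pi_s$. Its initial row is annihilated by $\Pi_0$, because $Z\Pi_0=0$. Equation (8) now gives the stated rows. We use the right-continuous version $\mathbf g=\sigma^\top\hat{\mathbf q}$ for all $t$.

*Step 2: the martingale property.* If $h$ lies in the range of $\Pi_s$, then $z=0$ after time $s$. By (6) and $\dot\sigma=\alpha\sigma$, the derivative of $\sigma^\top q$ there is $-\sigma^\top(A^\top q+Qx)$. Thus
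$$\mathbf g(t)\Pi_s-\mathbf g(s)=\int_s^t\mathbf d(\tau)\Pi_s\,d\tau\qquad(s\le t).$$
With $\mathbf m$ defined by (12), this is the first identity in (13). Hence $\mathbf m$ has orthogonal increments, and their Gram matrices are the increments of the nondecreasing function $\nu(t)=\mathbf m(t)\mathbf m(t)^*$.

We also have
$$\|\mathbf g(t)\|+\|\mathbf d(t)\|\le ce^{\alpha t},\qquad \mathbf g(t)\to0\ \text{ as }t\to T. \tag{14}$$
In the finite-time case the limit follows from $\mathbf q(T)=0$. In particular, $\nu$ is bounded. Since $\langle\mathbf m(t),\mathbf d(s)\rangle=\langle\mathbf m(s),\mathbf d(s)\rangle$ for $s\le t$, expanding (12) yields
$$\|\mathbf g(t)\|^2=\operatorname{tr}\nu(t)+2\int_0^t\langle\mathbf g(s),\mathbf d(s)\rangle\,ds. \tag{15}$$

*Step 3: absolute continuity.* We adapt Nirenberg's difference-quotient method (see [8]), comparing $L$ with copies that run on a slightly distorted clock.

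Fix $0<a<b<T$ and a function $\chi\in C_c^\infty(0,T)$ that equals one on $[a,b]$. For small $|\tau|$, the map $\phi(t)=t+\tau\chi(t)$ is an increasing diffeomorphism of $(0,T)$. Let $U_\tau$ be the unitary operator $h\mapsto\sqrt{\phi'}\,h\circ\phi$, on both $\mathcal U$ and $\mathcal H$, with $h_0$ unchanged. Write $S^{[\tau]}=U_\tau SU_\tau^*$.

Because $U_\tau P_{\phi(t)}=P_tU_\tau$, the operator $L_\tau=U_\tau^*LU_\tau$ is causal. Define
$$\Xi(\tau)=\Phi(L_\tau)^{[\tau]}=(\Phi^o)^{[\tau]}+(N^{[\tau]})^*L+L^*N^{[\tau]}+L^*L.$$
Conjugation by $U_\tau$ replaces a kernel $k(t,s)$ by $\sqrt{\phi'(t)\phi'(s)}\,k(\phi(t),\phi(s))$. The kernels of $N$ and $\Phi^o$, listed in Appendix A, are smooth on each of the triangles $s\le t$ and $t\le s$, and $\phi$ preserves both triangles. If $T=\infty$, the kernels and their derivatives decay exponentially. So $\Xi$ is twice continuously differentiable as a map into $\mathcal S_2$.

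The function $f(L_\tau)=\|\Xi(\tau)\|_2^2$ has a minimum at $\tau=0$, and hence $f(L_\tau)-f(L)=O(\tau^2)$. By (11) and unitary invariance,
$$\|\Xi(\tau)-\Phi^{[\tau]}\|_2=\|\Phi(L_\tau)-\Phi\|_2=O(|\tau|).$$
Since also $\|\Xi(\tau)-\Phi\|_2=O(|\tau|)$, we obtain $\|\Phi^{[\tau]}-\Phi\|_2=O(|\tau|)$.

For $t\in[a,b]$, the row of $\Phi^{[\tau]}$ is $\mathbf g(t+\tau)U_\tau^*$. The reverse triangle inequality therefore gives
$$\int_a^b\big(\|\mathbf g(t+\tau)\|-\|\mathbf g(t)\|\big)^2\,dt=O(\tau^2).$$
So $\|\mathbf g\|$ has a square-integrable weak derivative on $(a,b)$. Being right-continuous, it is absolutely continuous there. By (15), $\operatorname{tr}\nu$ is locally absolutely continuous on $(0,T)$. The same holds for $\nu$, because its increments are positive semidefinite. As $\nu$ is bounded and right-continuous at zero, $\rho=\dot\nu$ satisfies (13). ∎

### 3.3. The limiting cost distribution

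**Theorem 3.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Phi$. Along every minimizing sequence,*
$$J-\mathbb E[J]\ \longrightarrow\ \sum_k\lambda_k(\eta_k^2-1)$$
*in mean square, where the $\eta_k$ are independent standard Gaussian variables. Moreover,*
$$\lim_{k\to\infty}k\lambda_k=\kappa:=\frac1\pi\int_0^T\operatorname{tr}\big(\rho(t)^{1/2}\big)\,dt<\infty. \tag{16}$$
*A linear controller attains $\mathcal V_\infty$ if and only if $\kappa=0$.*

**Proof.** The centered Gaussian quadratic form of a symmetric operator $S\in\mathcal S_2$ has second moment $2\|S\|_2^2$. The first claim thus follows from (11), with $\eta_k$ the noise coordinates along the eigenvectors of $\Phi$.

By (14), $\mathbf m$ has a limit $\mathbf m(T)$, and
$$-\mathbf g(t)=\big(\mathbf m(T)-\mathbf m(t)\big)+\int_t^T\mathbf d(s)\,ds. \tag{17}$$
The last term defines the composition of two maps,
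$$h\mapsto e^{-\alpha s/2}\mathbf d(s)h\qquad\text{and}\qquad\psi\mapsto\int_t^Te^{\alpha s/2}\psi(s)\,ds.$$
Both lie in $\mathcal S_2$, so the composition is of trace class and has singular values $o(1/k)$. By Ky Fan's inequality (Appendix B), neither this term nor the initial row affects the limit of $k\lambda_k$.

Let $S$ be the operator with rows $\mathbf m(T)-\mathbf m(t)$. By (13),
$$\|S^*\psi\|^2=\int_0^T\!\!\int_0^T\psi(t)^\top\Big(\int_{\max(s,t)}^T\rho\Big)\psi(s)\,ds\,dt=\int_0^T\Big|\rho(t)^{1/2}\int_0^t\psi\Big|^2dt.$$
Hence $S$ has the same singular values as the integrator with weight $\rho^{1/2}$. If $T=\infty$, then (13), (14) and (17) give $\int_t^\infty\operatorname{tr}\rho\le ce^{2\alpha t}$. Theorem 8 therefore applies and proves (16).

If $\kappa>0$, then $\operatorname{tr}\Phi=\infty$, so the unique minimizer $L$ is not in $\mathcal S_2$. If $\kappa=0$, then $\rho=0$ and $\mathbf m$ is constant, so $\Phi$ is of trace class by (17). Since $Z^*Z\le\Phi$, it follows that $L=Z-N\in\mathcal S_2$. ∎

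It remains to decide which of the two alternatives occurs. With full-rank noise, the minimum is attained only when the optimal controller does nothing.

**Theorem 4.** *Suppose that $V>0$. Then $\kappa>0$ if and only if $F_{\rm opt}$ is not identically zero. In particular, $\kappa>0$ whenever $V>0$, $Q>0$ and $B\ne0$.*

**Proof.** Suppose that $\kappa=0$. Then $\mathbf m$ is constant and $L\in\mathcal S_2$, so $x$, $u$ and $z$ have square-integrable rows. Since $\sigma$ is invertible, (12) becomes
$$\frac{d}{dt}\hat{\mathbf q}=-A_\alpha^\top\hat{\mathbf q}-Q\mathbf x\Pi_t. \tag{18}$$
The diagonal rule, applied to $(I-P_t)Z\Pi_t=0$, gives $\mathbf z(t)\Pi_t=0$. By (6),
$$\mathbf u(t)\Pi_t=-B^\top\hat{\mathbf q}(t)\quad\text{for almost all }t. \tag{19}$$

Fix $h\in\mathcal H$ and write $\hat q=\hat{\mathbf q}h$. From (18), (19) and $\dot x=A_\alpha x+Bu+\sigma h$, we find
$$\frac d{dt}(\hat q^\top x)=-(\mathbf x\Pi_th)^\top Qx-(\mathbf u\Pi_th)^\top u+\hat q^\top\sigma h(t).$$
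The product $\hat q^\top x$ tends to zero as $t\to T$. For finite $T$ this holds because $\mathbf q(T)=0$. For infinite $T$ it holds because $\hat q$ is bounded and $x\to0$. Integrating, and using the rows of $\Phi$ from Theorem 2, gives
$$\langle h,\Phi h\rangle=\int_0^T\Big((\mathbf x\Pi_th)^\top Q\,\mathbf xh+(\mathbf u\Pi_th)^\top\mathbf uh\Big)\,dt.$$
We sum this over an orthonormal basis, which the Cauchy–Schwarz inequality permits under the integral:
$$\operatorname{tr}\Phi=\int_0^T\big(\|Q^{1/2}\mathbf x\Pi_t\|^2+\|\mathbf u\Pi_t\|^2\big)\,dt.$$
But $\operatorname{tr}\Phi$ is the expected cost, which is the same integral *without* the projections. The projections therefore remove nothing. Almost everywhere we have
$$Q\mathbf x\Pi_t=Q\mathbf x,\qquad \mathbf u=-B^\top\hat{\mathbf q}.$$

Put $\mathbf e=\mathbf q-\hat{\mathbf q}$. Equations (6) and (18) now give
$$\mathbf z=B^\top\mathbf e,\qquad \dot{\mathbf e}=-A_\alpha^\top\mathbf e+XB\mathbf z=-\hat A^\top\mathbf e.$$
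Thus $\mathbf e(t)=\Psi(s,t)^\top\mathbf e(s)$ for $s\ge t$. The right side tends to zero as $s\to T$, because $\mathbf e(s)\to0$ in the finite-time case and $\mathbf e$ is bounded in the infinite-time case. Hence $Z=0$, that is, $L=-N$.

The kernel of $L$ is supported on $s\le t$ and that of $N$ on $s\ge t$, so $N=0$. On the diagonal, the kernel of $N$ has the limit $B^\top X(t)\sigma(t)$. It follows that $F_{\rm opt}\equiv0$.

Conversely, suppose that $XB\equiv0$. Then (3) is a Lyapunov equation, and it gives
$$0\le\Psi(s,t)^\top X(s)\Psi(s,t)\le X(t)\qquad(s\ge t).$$
Multiplying by $B^\top$ and $B$ shows that $X(s)\Psi(s,t)B=0$, so $N=0$. By (7) the minimizer is then $L=0$, and $\kappa=0$.

The last claim holds because $Q>0$ implies $X(t)>0$ for $t<T$. ∎

Some condition on the noise is needed. For instance, $V=0$ gives $N=0$ and hence $\kappa=0$.

### 3.4. The trade-off between mean and variance

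Write $\Lambda_k=\lambda_1+\dots+\lambda_k$. By (16), $\Lambda_k=(\kappa+o(1))\ln k$.

**Theorem 5.** *Suppose that $\kappa>0$. Then*
$$\lim_{\beta\to\infty}\frac1\beta\ln\big(\mathcal V(\beta)-\mathcal V_\infty\big)=-\frac1\kappa.$$
*Along every minimizing sequence, $\mathbb E[J]\to\infty$, and $\mathbb P(J>\bar J)\to1$ for every fixed threshold $\bar J$.*

**Proof.** *Lower bound.* Let $L'$ be a linear controller with $\mathbb E[J]\le\beta$. Taking traces over the first $k$ eigenvectors of $\Phi$ gives
$$\Lambda_k\le\beta+\sqrt k\,\|\Phi(L')-\Phi\|_2.$$
By (11), every $k$ with $\Lambda_k\ge\beta+1$ therefore satisfies
$$\mathcal V(\beta)-\mathcal V_\infty\ge2/k. \tag{20}$$
For $0<\varepsilon<\kappa$ and large $\beta$, we can take $k=\lceil e^{\beta/(\kappa-\varepsilon)}\rceil$.

Some $k$ qualifies for every $\beta$, so (20) also shows that $\mathbb E[J]\to\infty$ along a minimizing sequence. The variances stay bounded, and Chebyshev's inequality gives the statement on thresholds.

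*Upper bound.* We let $L$ act on sampled and delayed noise. Take $K=K_\delta$ from Appendix C, and put $L_\delta=LK$ and $D=I-K$.

The rows of $\Phi$ are regular in the sense of that appendix. Indeed, they satisfy (14), and for $0\le t-s\le1$,
$$\|\mathbf g(t)-\mathbf g(s)\|^2\le2\int_s^t\big(\operatorname{tr}\rho+\|\mathbf d\|^2\big).$$
The rows of $N^*$ and $\Phi^o$ are regular as well. They are bounded by $ce^{\alpha t}$ and have increments of norm at most $ce^{\alpha s}\sqrt{t-s}$. Theorem 9 and the identity $\Phi^c=\Phi^o-N^*N$ now give
$$\|\Phi D\|_2+\|\Phi D^*\|_2+\|ND\|_2+\|\Phi^cD\|_2=O(\sqrt\delta).$$

We have $L_\delta+N=ZK+ND$. For symmetric $S$ we also have $S-K^*SK=D^*S+K^*SD$. With errors measured in $\mathcal S_2$, it follows that
$$\Phi(L_\delta)=K^*\Phi K+(\Phi^c-K^*\Phi^cK)+O(\sqrt\delta)=\Phi+O(\sqrt\delta).$$
Next, $L_\delta-L=ND-ZD$, and $Z^*Z\le\Phi$ implies
$$\|ZD\Phi^{1/2}\|_2^2\le\operatorname{tr}(\Phi D\Phi D^*)\le\|\Phi D\|_2\,\|\Phi D^*\|_2=O(\delta).$$
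Both terms in (11) are thus $O(\delta)$. The controller $L_\delta$ has variance $\mathcal V_\infty+O(\delta)$.

The operator $K$ is a contraction whose rank is at most $\delta^{-1-o(1)}$. Therefore
$$\|ZK\|_2^2\le\operatorname{tr}(\Phi KK^*)\le\Lambda_{\operatorname{rank}K}\le(\kappa+o(1))\ln(1/\delta).$$
The expected cost $\operatorname{tr}\Phi^c+\|ZK+ND\|_2^2$ obeys the same asymptotic bound. Choosing $\delta=e^{-\beta/(\kappa+\varepsilon)}$ gives $\mathcal V(\beta)-\mathcal V_\infty\le ce^{-\beta/(\kappa+\varepsilon)}$ for large $\beta$. Letting $\varepsilon\to0$ in both bounds proves the limit. ∎

### 3.5. The limiting input

We now locate the divergence of the expected cost. A minimizing sequence converges to $L$ in operator norm. Hence $x(t)$, and the integral of $u$ over any bounded interval, converge in mean square. For these limits, define
$$\mathcal E(\delta)=\sum_{j\ge1:\ j\delta\le T}\frac1\delta\,\mathbb E\Big|\int_{(j-1)\delta}^{j\delta}u\,dt\Big|^2.$$
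This is the expected input cost that remains after averaging the input over windows of length $\delta$. Recall that $x$ and $u$ include the weights $e^{\alpha t}$ and $e^{\alpha t}R^{1/2}$.

**Theorem 6.** *The limiting state satisfies $\mathbb E\int_0^T|x|^2\,dt<\infty$, and the limiting input satisfies*
$$\lim_{\delta\to0}\frac{\mathcal E(\delta)}{\ln(1/\delta)}=\kappa.$$

**Proof.** *Step 1: the rows of $Y=Z\Phi^{1/2}$ are regular.* This operator lies in $\mathcal S_2$. Let $\Gamma_t$ be the decreasing family of orthogonal projections onto $\{h:P_t\Phi^{1/2}h=0\}$. The range of $I-\Gamma_t$ is the closure of the range of $\Phi^{1/2}P_t$. Equation (10) and causality therefore give
$$(I-P_t)Y(I-\Gamma_t)=0,\qquad P_tL\Phi^{1/2}\Gamma_t=0.$$
Applying the diagonal rule to both identities shows that $Y$ has rows $B^\top\hat{\mathbf p}(t)$, where
$$\hat{\mathbf p}(t)=\mathbf p(t)\Phi^{1/2}\Gamma_t,\qquad\|\hat{\mathbf p}(t)\|\le ce^{\alpha t}.$$

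For $s\le t$, the vector $p(s)-\Psi(t,s)^\top p(t)$ depends only on the values of $h$ on $(s,t)$. Hence $\hat{\mathbf p}(s)\Gamma_t=\Psi(t,s)^\top\hat{\mathbf p}(t)$. If $t-s\le1$, this differs from $\hat{\mathbf p}(t)$ by at most $c(t-s)e^{\alpha s}$. Pythagoras' theorem then gives
$$\|\hat{\mathbf p}(s)-\hat{\mathbf p}(t)\|^2\le2\|\hat{\mathbf p}(s)\|^2-2\|\hat{\mathbf p}(t)\|^2+c\int_s^te^{2\alpha\tau}\,d\tau.$$
The right side is the increment of a bounded function, which this inequality shows to be nondecreasing. So the rows are regular.

*Step 2: the state.* Put $W=ZZ^*$. Since $Z^*Z\le\Phi$, we have
$$W^2\le YY^*. \tag{21}$$
For finite $T$, the claim on the state holds because $\mathbf x$ is bounded.

For $T=\infty$, the operator $e^{-\alpha t/2}Y$ has square-integrable rows and is thus bounded. Here functions of $t$ act by multiplication. So $W^2\le ce^{\alpha t}$, and operator monotonicity of the square root gives
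$$W\le ce^{\alpha t/2}. \tag{22}$$
Let $S$ be the stable convolution that maps $v$ to $x$ in (4) when $h=0$. Then
$$\|SZ\|_2^2=\operatorname{tr}(SWS^*)\le c\|Se^{\alpha t/4}\|_2^2<\infty.$$
The map $h\mapsto x$ is the sum of $SZ$, $-SN$ and the response with $v=0$. All three lie in $\mathcal S_2$, which proves the claim.

*Step 3: the input.* By Step 2, the rows $\mathbf q$ are square integrable. Because $u=z-B^\top q$, replacing $u$ by $z$ changes $\sqrt{\mathcal E(\delta)}$ by $O(1)$.

Take $n_\delta$ and the averaging projection $M=M_\delta$ from Appendix C. If $T=\infty$, then by (22) the windows with $j>n_\delta$ contribute at most $c\sum_{j>n_\delta}e^{\alpha j\delta/2}=O(1)$ to the energy of $z$. It thus suffices to prove that
$$\operatorname{tr}(MWM)=(\kappa+o(1))\ln(1/\delta).$$

The nonzero eigenvalues of $W$ are those of $\Phi-\Phi^c$. The sum of the largest $k$ of them therefore lies between $\Lambda_k-\operatorname{tr}\Phi^c$ and $\Lambda_k$. This gives the upper bound $\operatorname{tr}(MWM)\le\Lambda_{\operatorname{rank}M}$.

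By (21), Step 1 and Theorem 9,
$$\|(I-M)W\|_2\le\|(I-M)Y\|_2=O(\sqrt\delta).$$
Hence $\|W-MWM\|_2=O(\sqrt\delta)$. Taking traces over the first $k=\lceil1/\delta\rceil$ eigenvectors of $W$ gives the lower bound $\operatorname{tr}(MWM)\ge\Lambda_k-O(1)$. Both bounds equal $(\kappa+o(1))\ln(1/\delta)$. ∎

When $\kappa>0$, each halving of $\delta$ thus reveals, on average, the same amount $\kappa\ln2$ of input energy. This is the scaling of $1/f$ noise.

## 4. An explicit example

The phenomenon can be seen in closed form in a steady-state version of the problem. This version lies outside the two cases of Section 2, so we treat it directly.

Take $dx=(x+u)\,dt+dw$, with $Q=0$, $R=1$ and $\alpha=0$. A stabilizing time-invariant controller produces $u=-H(s)\dot w$. The state is then $x=\frac{1-H(s)}{s-1}\dot w$, so stability requires $H(1)=1$. By [3, Lemma 1], for $H\in\mathcal H_2\cap\mathcal H_4$ the long-run mean and variance of the cost per unit time are
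$$\frac1{2\pi}\int_{-\infty}^\infty|H(i\omega)|^2\,d\omega\qquad\text{and}\qquad\frac1\pi\int_{-\infty}^\infty|H(i\omega)|^4\,d\omega.$$

For a static gain $F>1$, these equal $F^2/(2(F-1))$ and $F^4/(2(F-1)^3)$. The mean is smallest at $F=2$ and the variance at $F=4$.

For general $H$, minimizing the variance is an elementary case of the extremal problems in [6]. Let $\psi$ be the impulse response of $H^2$. The variance rate is $2\int_0^\infty\psi^2\,dt$, and the constraint gives $\int_0^\infty e^{-t}\psi\,dt=1$. By the Cauchy–Schwarz inequality the variance rate is at least 4, with equality only for
$$H(s)=\sqrt{\frac2{s+1}}.$$
The input spectrum is then $2/\sqrt{1+\omega^2}$. It decays like $1/|\omega|$, so the mean is infinite. The corresponding feedback law is
$$u=-\frac{(s-1)H(s)}{1-H(s)}\,x=-\Big(2+\sqrt{2(s+1)}\Big)x.$$
This is the mean-optimal gain plus a shifted derivative of order one half.

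The limit can be approached through
$$H_b(s)=\sqrt{\frac{2(1+b)}{(s+1)(s+b)}},\qquad b\ge1,$$
where $b=1$ gives the mean-optimal controller. The variance rate is $4+4/b$. By Gauss's integral for the arithmetic-geometric mean, the mean rate is
$$\beta=\frac{1+b}{\operatorname{AGM}(1,b)}=\frac2\pi\ln(4b)+o(1).$$
Along this family, the excess variance is therefore asymptotic to $16e^{-\pi\beta/2}$. This matches the form of Theorems 5 and 6, with $\kappa=2/\pi$ per unit time. As Table 2 shows, $H_{10}$ already improves on the minimum-variance static gain in both mean and variance.

*Table 2. Mean and variance of the cost per unit time.*

| Controller | Mean | Variance |
|---|---|---|
| Mean-optimal gain $F=2$ | 2 | 8 |
| Minimum-variance static gain $F=4$ | 2.67 | 4.74 |
| $H_{10}$ | 2.59 | 4.4 |
| $H_{100}$ | 3.85 | 4.04 |
| $H_{1000}$ | 5.29 | 4.004 |
| Limit | $\infty$ | 4 |

## 5. Conclusions

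We have minimized the variance of the continuous-time LQG cost over all causal linear controllers, for full state information and a zero-mean initial state. If $V>0$ and $F_{\rm opt}\not\equiv0$, the minimum is not attained, and approaching it makes the cost exceed any fixed threshold with probability tending to one. Under these assumptions, the benefit of variance minimization seen in [1] depends on restricting the controller or on limiting the mean. Coming close to the minimum is nevertheless inexpensive: an excess variance $\varepsilon$ requires an expected cost of only $(\kappa+o(1))\ln(1/\varepsilon)$.

The constant $\kappa$ is given in terms of the minimizer, and we have no general closed form for it in terms of the system matrices. For singular $V$, Theorem 3 still gives a dichotomy, but we have not classified the systems with $\kappa=0$. Noisy measurements, a nonzero initial mean and nonlinear controllers are not covered.

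## Appendix A. The cost as a quadratic form

The second expression in (7) is the standard completion of squares around the best non-causal controller (see for instance [5]). We derive it in the form used above.

**Theorem 7.** *For every bounded $L:\mathcal H\to\mathcal U$, the cost of (4) with $v=Lh$ is $\langle h,\Phi(L)h\rangle$, where (7) and (8) hold with positive semidefinite trace-class operators $\Phi^o$ and $\Phi^c$. Linear controllers correspond one-to-one to causal $L\in\mathcal S_2$, and they satisfy (9).*

**Proof.** Integrating the derivative of $x^\top Xx$ and using (3) gives
$$\int_0^T(x^\top Qx+|u|^2)\,dt=x(0)^\top X(0)x(0)+\|v\|^2+2\int_0^Tx^\top X\sigma h\,dt.$$
There is no terminal term, because either $X(T)=0$ or $x(t)\to0$.

Split $x=x^o+x^v$, where $x^o$ is the response with $v=0$. By Fubini's theorem, $N^*v=(0,\sigma^\top Xx^v)$, and the cost equals
$$\langle h,\Phi^oh\rangle+\|v\|^2+2\langle v,Nh\rangle.$$
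Here $\Phi^o$ is the symmetric operator
$$\Phi^oh=\big(G_0^\top q^o(0),\ \sigma^\top q^o\big),\qquad q^o=Xx^o+p.$$
This proves (7) and (8), with $\Phi^c=\Phi^o-N^*N$. The choices $v=0$ and $v=-Nh$ show that $\Phi^o\ge\Phi^c\ge0$.

The kernels are as follows.

- The kernel of $N$ is $B^\top\Psi(s,t)^\top X(s)\sigma(s)$ for $t<s$, and zero for $t>s$.
- The kernel of $\Phi^o$ is $\sigma(t)^\top X(t)\Psi(t,s)\sigma(s)$ for $s<t$, extended symmetrically.
- The block of $\Phi^o$ that maps $h_0$ to a function of $t$ is $\sigma(t)^\top X(t)\Psi(t,0)G_0$.

Given a linear controller, the process $v=u+B^\top Xx$ depends linearly and causally on the noise and has finite expected energy. Its kernel defines a causal $L\in\mathcal S_2$. Conversely, for such an $L$, the bound on $\Psi$ and the square integrability of $\sigma$ show that $h\mapsto(x,u)$ is causal and lies in $\mathcal S_2$. It therefore defines a linear controller. The case $L=0$ shows that $\Phi^o$ is of trace class.

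Finally, the singular value decomposition of $h\mapsto(Q^{1/2}x,u)$ expresses $J$ as a sum of independent $\chi_1^2$ variables, weighted by the eigenvalues of $\Phi(L)$. This gives (9). ∎

## Appendix B. Singular values of weighted integrators

Let $n(\varepsilon,S)$ be the number of singular values of $S$ that exceed $\varepsilon$. Then $ks_k(S)\to C$ if and only if $\varepsilon n(\varepsilon,S)\to C$ as $\varepsilon\to0$. Ky Fan's inequality [9] states that
$$n(\varepsilon_1+\varepsilon_2,S_1+S_2)\le n(\varepsilon_1,S_1)+n(\varepsilon_2,S_2).$$
The following asymptotics are classical for scalar weights (see for instance [10]). We include a proof for matrix weights.

**Theorem 8.** *Let $a$ be a square-integrable $r\times r$ matrix function on $(0,T)$. If $T=\infty$, suppose that $\int_t^\infty\|a\|^2$ decays exponentially. Then the operator $(S_a\psi)(t)=a(t)\int_0^t\psi$ satisfies*
$$\lim_{k\to\infty}ks_k(S_a)=C(a):=\frac1\pi\int_0^T\|a(t)\|_1\,dt<\infty.$$

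**Proof.** Let $a_j$ be the $L^2$ norm of $a$ on $(j,j+1)\cap(0,T)$, and put $[a]=\sum_ja_j$. This sum is finite, and $C$ is Lipschitz continuous in the norm $[\,\cdot\,]$.

We first prove a rough bound. Setting $a$ to zero after a suitable integer time $j_\varepsilon=O(\ln(1/\varepsilon))$ changes $S_a$ by at most $\varepsilon$ in $\mathcal S_2$. For $j<j_\varepsilon$, put $k_j=\lfloor a_j/\varepsilon\rfloor+1$. Cut the $j$-th interval into at most $2k_j$ pieces $I$ with
$$|I|\le1/k_j,\qquad\int_I\|a\|^2\le a_j^2/k_j.$$
If $\psi$ has integral zero on every piece, then $\int_I|S_a\psi|^2\le\varepsilon^2\int_I|\psi|^2$ on every piece. Counting these linear conditions gives $n(2\varepsilon,S_a)\le2r([a]/\varepsilon+j_\varepsilon)$. Hence
$$\limsup_{\varepsilon\to0}\varepsilon n(\varepsilon,S_a)\le4r[a]. \tag{23}$$

Next, let $a'$ be a step function with bounded support. Up to finite rank, $S_{a'}$ is a direct sum of constant matrices multiplied by integrators on intervals $I$. The scalar integrator on $I$ has singular values $|I|/(\pi(k-\frac12))$. So the theorem holds for $a'$.

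For $0<\theta<1$, Ky Fan's inequality and (23), applied to $a-a'$, show that all limit points of $\varepsilon n(\varepsilon,S_a)$ lie between
$$\frac{C(a')}{1+\theta}-\frac{4r[a-a']}\theta\qquad\text{and}\qquad\frac{C(a')}{1-\theta}+\frac{4r[a-a']}\theta.$$
Let first $[a-a']\to0$ and then $\theta\to0$. ∎

## Appendix C. Sampling operators

For small $\delta>0$, put $T_\delta=T$ in the finite-time case and $T_\delta=2\ln(1/\delta)/|\alpha|$ in the infinite-time case. Let $n_\delta=\lfloor T_\delta/\delta\rfloor$ and $I_j=[(j-1)\delta,j\delta)$.

The projection $M_\delta$ on $\mathcal U$ replaces a signal by its average on each $I_j$ with $j\le n_\delta$, and by zero elsewhere. The operator $K_\delta$ on $\mathcal H$ keeps $h_0$. For $j<n_\delta$, its output on $I_{j+1}$ is the average of $h$ over $I_j$, and its output is zero elsewhere.

Both operators are contractions of rank $O(n_\delta)$, and $\ln n_\delta\sim\ln(1/\delta)$. Because of the delay, $LK_\delta$ is causal whenever $L$ is. Since $K_\delta^*\to I$ strongly, $LK_\delta\to L$ in $\mathcal S_4$ for every $L\in\mathcal S_4$.

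We call rows $\mathbf s(t)$ *regular* if there is a bounded nondecreasing function $\omega$ such that
$$\|\mathbf s(t)\|\le ce^{\alpha t},\qquad\|\mathbf s(t)-\mathbf s(t')\|^2\le\omega(t)-\omega(t')\quad(0\le t-t'\le1).$$

**Theorem 9.** *Let $S$ have regular rows. If $S$ maps into $\mathcal U$, then $\|(I-M_\delta)S\|_2^2=O(\delta)$. If $S$ maps into $\mathcal H$, then the same bound holds with $K_\delta$ or $K_\delta^*$ in place of $M_\delta$.*

**Proof.** The initial row, if present, is unchanged. For $1<j<n_\delta$, each of the three operators replaces the rows on $I_j$ by their average over $I_{j-1}$, $I_j$ or $I_{j+1}$. By Jensen's inequality, the squared error on $I_j$ is at most $\delta$ times the increase of $\omega$ over these three intervals. The sum over $j$ is $O(\delta)$.

The intervals $I_1$ and $I_{n_\delta}$ contribute $O(\delta)$, because the rows are bounded. The remaining times contribute at most $c\int_{n_\delta\delta}^Te^{2\alpha t}\,dt=O(\delta)$. ∎
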